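# On the divergence of a process of successive differential corrections near the vertex of an ellipse

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let an ellipse $y=(a_1/a_2)\sqrt{a_2^2-x^2}$ be fitted by least squares to $n$ ordinates observed at equally spaced abscissae in one quadrant. The errors are independent, with a fixed law of mean zero, finite fourth moment and no atom at zero; they may be as small as we please. We show that, if the abscissae reach the vertex, then with probability tending to $1/2$ as $n\to\infty$ the process of differential corrections (Gauss–Newton) fails to converge from almost every initial value. Its multiplier at the solution obeys, after normalization, a Cauchy law when the process converges, and has an exponent governed by the arcsine law when it does not. The solution is attracting with probability tending to $1$ if and only if the distance from the last abscissa to the vertex, assumed bounded, is of larger order than $(n\log n)^{-1/2}$.

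## 1.- Introduction.

Let $f_j(A)=y_j$ be $n$ equations of condition. Write $F=(f_j)$, $y=(y_j)$, $M=DF$ and $N=M^TM$. The process of differential corrections seeks the minimum of $S^2=|y-F(A)|^2$ by the iteration

$$A_r=\Phi(A_{r-1}),\qquad \Phi(A)=A+\Delta A=A+N^{-1}M^T(y-F(A)).\tag{1.1}$$

ZADUNAISKY and PEREYRA (1965) calculated $D\Phi$ and obtained, at a solution $A^*$, the bound

$$\alpha^*=\|D\Phi(A^*)\|\le\|N^{-1}\|\cdot\|\Omega\|\sum_j|y_j-f_j|,\tag{1.2}$$

where $\Omega$ bounds the second derivatives of the $f_j$. Their test problem was the ellipse

$$f(x;A)=\frac{a_1}{a_2}\sqrt{a_2^2-x^2}.\tag{1.3}$$

Formula (1.2) ignores the cancellation among residuals of opposite signs, and so admits a great improvement when the errors are random. For regular models JENNRICH (1969) proved that the process becomes locally stable as $n\to\infty$, and OSBORNE (1992, 2007) showed that its rate then tends to zero. In the present paper we find exactly where this improvement ends for the ellipse (1.3) with equally spaced abscissae.

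We take the largest abscissa as unit of length and put

$$x_j=1-\frac jn,\quad z_j=1-x_j^2\quad(0\le j<n),\qquad c=\frac{a_1}{a_2},\quad h=a_2^2-1,$$

so that $f_j=c\sqrt{h+z_j}$. The observations are

$$y_j=b\sqrt{d+z_j}+e_j.\tag{1.4}$$

Here $b>0$ is fixed, and $d=d_n\in[0,1]$ is comparable to the distance from $x_0$ to the true vertex. **Throughout, the $e_j$ are independent and have a common law, not depending on $n$, with mean zero, variance $\sigma^2$, finite fourth moment and no atom at zero.** Errors uniform in $[-10^{-2},10^{-2}]$ are an instance.

We shall see that the solution is attracting with limiting probability $\mathcal N(\tau)$, where $\mathcal N$ is the standard normal distribution function and

$$\tau=\lim \frac{bd\sqrt{n\log n}}{4\sigma}.$$

With the complementary probability the process fails from almost every initial value. When $d=0$, and $0<\gamma<1/2$, we have $\alpha^*>n^\gamma$ with a positive limiting probability, which is unchanged if all the errors are multiplied by a small positive constant.

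Two ingredients are familiar in statistics. The scale $(n\log n)^{-1/2}$ belongs to square-root singularities (WOODROOFE (1972), IBRAGIMOV and HAS'MINSKII (1981), CHERNOYAROV and KUTOYANTS (2018)). An estimate of a boundary parameter typically has half of its limit law on the boundary (CHERNOFF (1954)). These facts do not decide what the iteration does. For that we must locate the solution on all the smaller scales, and control the multiplier at every stationary point. Divergent examples with specially constructed functions are known (MASCARENHAS (2014)), but we know of no earlier form of the limit laws given here.

## 2.- Some results from probability.

The following facts are standard; see FELLER (1971) and KALLENBERG (2002). The symbols $O_p,o_p$ denote orders in probability, and "with high probability" means with probability tending to $1$.

**2.1 Linear forms in the errors.** Let $\xi=\sum\beta_je_j$ and $s^2=\sum\beta_j^2$.

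a) The fourth moment of $\xi$ is at most $Cs^4$.

b) A finite family of such forms is asymptotically Gaussian if the covariances converge and the coefficients tend uniformly to zero (Lindeberg).

c) The probability that $\xi$ lies in a given interval of length $x$ is at most $C(x+\max|\beta_j|)/s$ (Berry–Esseen).

d) Simultaneously for all monotone sequences $\beta_j$, we have $|\xi|\le O_p(\sqrt n)\max|\beta_j|$ (summation by parts and Kolmogorov's inequality).

**2.2 Random functions.** Continuous random functions on a compact interval converge in law if their finite-dimensional laws converge and their increments have second, or fourth, moments at most $C|t-t'|^2$. By Skorokhod's theorem they can then be realized, together with the variables defining them, so that the convergence is almost sure. We shall also bound suprema by taking expectations in

$$\sup_I|\varphi|\le|\varphi(t_0)|+\int_I|\varphi'|\qquad(t_0\in I).\tag{2.1}$$

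**2.3 Brownian motion.** Let $W$ be a standard Brownian motion. Immediately after its first visit to a given level in $[1,\infty)$, it almost surely takes values on both sides of that level. The probability that $W$ vanishes somewhere in $[1,t]$ is $\frac2\pi\arctan\sqrt{t-1}$ (the arcsine law).

## 3.- The process in the case of the ellipse.

Let $n\ge2$. The operator $\Phi$ is defined on $\mathcal D=\{a_1\ne0,\ |a_2|>1\}$. We say that the process *converges from* $A_0$ if all the $A_r$ lie in $\mathcal D$ and have a limit in the plane. Since $A$ and $-A$ give the same curve, a *least squares solution* will mean a point of absolute minimum of $S^2$ in $a_2\ge1$.

Let $\bar z$ be the mean of the $z_j$, and put $w_j=\bar z-z_j$. Then $\sum w_j=0$, $w_0=\bar z$ and $|w_j|\le 1$. With $g=(g_j)$, $g_j=\sqrt{h+z_j}$, define

$$c(h)=\frac{y\cdot g}{n(h+\bar z)},\qquad R(h)=\frac{y\cdot g}{\sqrt{h+\bar z}},\qquad U(h)=\sum\frac{y_jw_j}{g_j},$$

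$$J(h)=\sum\frac{w_j}{g_j^2}=\frac1{h+\bar z}\sum\frac{w_j^2}{g_j^2}>0.$$

The two expressions for $J$ agree because $w_j=h+\bar z-g_j^2$. For fixed $h$ the best value of $c$ is $c(h)$, and

$$\min_cS^2=|y|^2-\frac{R(h)^2}n,\qquad R'(h)=\frac{U(h)}{2(h+\bar z)^{3/2}}.\tag{3.1}$$

**3.1 Lemma.** *With $q=U/J$ we have*

$$\Phi(a_1,a_2)=\Big(p(a_2),\ a_2+\frac{q}{a_1}\Big),\qquad p=a_2c(h)+q\Big(\frac1{a_2}-\frac{a_2}{h+\bar z}\Big).\tag{3.2}$$

*The fixed points are given by $U(h)=0$, $a_1=a_2c(h)\ne0$. At such a point the eigenvalues of $D\Phi$ are $0$ and*

$$\lambda=1+\frac{2U'(h)}{c(h)J(h)}.\tag{3.3}$$

*Proof.* The vector $\hat g=(w_j/g_j)$ is orthogonal to $g$, and $2\,dg/dh=(g+\hat g)/(h+\bar z)$. Hence

$$F+M\Delta A=(a_1+\Delta a_1)\frac g{a_2}+a_1\Delta a_2\Big(\frac{g+\hat g}{h+\bar z}-\frac g{a_2^2}\Big).$$

This must be the orthogonal projection of $y$ on the plane of $g$ and $\hat g$, which is $c(h)g+q\hat g/(h+\bar z)$. Comparing coefficients we obtain (3.2). Where $q=0$ the first column of $D\Phi$ vanishes, and the other diagonal element is (3.3). ∎

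We call $\lambda$ the *multiplier*. In any operator norm $\alpha^*\ge|\lambda|$. If the spectral radius $|\lambda|$ is less than $1$ we call the point *attracting*; the process then converges to it from a neighbourhood. In the opposite direction we adapt the usual stable-manifold argument.

**3.2 Lemma.** *Suppose that $y_0\neq0$, that $c(h)\ne0$ for all $h>0$, and that $|\lambda|>1$ at every positive zero of $U$. Then the initial values from which the process converges form a set of measure zero.*

*Proof.* As $h\to0$ we have $U=y_0\bar zh^{-1/2}+O(1)$ and $J=\bar z/h+O(1)$. Therefore, for $a_2>1$,

$$q=y_0\sqrt h+O(h),\qquad p=c(0)+y_0\frac{1-\sum x_j^2}{n\bar z}\sqrt h+O(h).\tag{3.4}$$

Consider a convergent sequence of iterates. If $|a_2|\to1$, then, $a_1$ being bounded, (3.4) gives for some $\kappa>0$ and all large $r$

$$\kappa\sqrt{h_r}\le|\Delta a_2|\le\max(h_r,h_{r+1}).$$

This forces $h_{r+1}>h_r$, contrary to $h_r\to0$. So $|a_2|>1$ at the limit. There $q=\lim a_1\Delta a_2=0$ and $a_1=a_2c(h)\ne0$, so that the limit is a fixed point. The fixed points are countable, since $U$ is analytic and not identically zero.

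Near one of them take affine coordinates in which $\Phi(\xi_1,\xi_2)=(0,\lambda\xi_2)+\Psi(\xi)$. In a small closed neighbourhood, $\Psi$ has Lipschitz constant $\delta<(|\lambda|-1)/2$ in the maximum norm. For the difference of two points the inequality $|\xi_1-\xi_1'|\le|\xi_2-\xi_2'|$ is then preserved by $\Phi$, and its right member is multiplied by at least $|\lambda|-\delta>1$. The points which never leave the neighbourhood thus form a closed set meeting each line $\xi_1=\text{const}$ at most once. This set has measure zero.

Finally $\det D\Phi=p'(a_2)q/a_1^2$. By (3.4), analyticity and the oddness of $p$, it vanishes only on countably many lines. Elsewhere $\Phi$ is a local diffeomorphism, so inverse images of null sets are null. The set in the statement lies in a countable union of iterated inverse images of null sets. ∎

## 4.- Convergence and divergence for many observations.

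Put

$$L=\log n,\qquad \eta=\frac{4\sigma}{b\sqrt{nL}}.$$

An assertion is said to hold *on* an event if the probability that the event occurs and the assertion fails tends to zero. Limits on an event are understood in probability.

**4.1 Theorem.** *In the model (1.4) let $d/\eta\to\tau\in[0,\infty]$. With high probability least squares solutions exist. Let $A^*$ be any of them, $h^*$ its value of $h$, and $\lambda^*$ its multiplier when $A^*\in\mathcal D$.*

*A) If $\tau=\infty$, then $A^*\in\mathcal D$ with high probability, and*

$$\lambda^*=O_p\Big(\frac1{\sqrt n\,d\log(8/d)}\Big)=o_p(1).$$

*B) If $\tau<\infty$, the errors for the different $n$ can be realized on one probability space, with a common $e_0$, so that the following holds. There are a standard Brownian motion $W$ and a standard normal variable $Z$, with $W,Z,e_0$ independent, such that, putting*

$$X(t)=W(t)+\tau,\qquad\theta=\inf\{t\ge1:X(t)=0\},$$

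*we have:*

*i) On $\{X(1)>0\}$: $\ h^*/\eta\to X(1)$ and $2\sqrt L\,\lambda^*\to Z/X(1)$.*

*ii) On $\{X(1)<0,\ \theta<2\}$: $\ h^*=n^{-\theta/2+o_p(1)}$ and $\lambda^*=-n^{(\theta-1)/2+o_p(1)}$.*

*iii) On $\{X(1)<0,\ \theta>2,\ e_0>0\}$: $\ h^*=n^{-1+o_p(1)}$ and $\lambda^*=-n^{1/2+o_p(1)}$.*

*iv) On $\{X(1)<0,\ \theta>2,\ e_0<0\}$: $\ h^*=0$, and $\Phi$ has no fixed point.*

*v) On the whole event $\{X(1)<0\}$, the initial values from which the process converges have measure zero.*

The idea of the proof is that $U$, regarded as a function of $\log h$, is nearly a Brownian path, whose zeros are the fixed points. In what follows $n$ is large, and $C,\kappa$ denote positive constants independent of $n$.

### 4.2 Estimates of the sums.

Write $\sum'$ for sums over $j\ge1$, and

$$h_+=\max(h,1/n),\qquad\ell(h)=\log(8/h_+).$$

The function $h\ell(h)$ is increasing and bounded on $[0,2]$. We have $\bar z\to2/3$, $j/n\le z_j\le2j/n$, and $w_j^2/z_j=\bar z^2n/(2j)+O(1)$ for $j\ge1$. Comparison with an integral gives, for fixed $s>1$,

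$$\sum{}'(h+z_j)^{-s}\le Cn\,h_+^{1-s}.\tag{4.1}$$

If $h\ge1/n$ the term $j=0$ may be included. For $h,h'\in[0,2]$ and $m=\max(h,h')$,

$$\sum{}'\frac{w_j^2}{\sqrt{(h+z_j)(h'+z_j)}}=\frac{\bar z^2}2n\ell(m)+O(n).\tag{4.2}$$

Indeed, each term with $j\le nm_+$ is at most $(m_+j/n)^{-1/2}$, and these add up to $O(n)$. Each other term is $(w_j^2/z_j)(1+O(m/z_j))$, and the errors again add up to $O(n)$. The sum is also at least $\kappa n$, so it has the exact order $n\ell(m)$. In particular

$$J=\frac{\bar z}2n\ell(h)+O(n)\asymp n\ell(h)\quad(1/n\le h\le2),\qquad J\asymp\frac1h+nL\quad(h\le1/n).\tag{4.3}$$

We next separate the parts of $U$. Let $\rho=\sqrt{(d+\bar z)/(h+\bar z)}$. From

$$\frac{d+z_j}{h+z_j}-\rho^2=-\frac{(h-d)w_j}{(h+z_j)(h+\bar z)}$$

and $\sum'w_j=-\bar z$ we obtain

$$U=\frac{y_0\bar z}{\sqrt h}+U_1,\qquad U_1=E(h)-b(h-d)Q(h)-b\bar z\rho,\tag{4.4}$$

where

$$E=\sum{}'\frac{e_jw_j}{\sqrt{h+z_j}},\qquad Q=\frac1{h+\bar z}\sum{}'\frac{w_j^2}{\sqrt{(h+z_j)(d+z_j)}+\rho(h+z_j)}.$$

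For $h\le2$ and $m=\max(h,d)$ we have $\rho=1+O(m)$, and the proof of (4.2) gives

$$Q=\frac{\bar z}4n\ell(m)+O(n)\asymp n\ell(m).\tag{4.5}$$

For $h\ge2$ the denominators under the sum are at most $C\sqrt h$, so that $Q\ge\kappa nh^{-3/2}$.

Both $g_j$ and $w_j/g_j$ are monotone in $j$. By 2.1 d), uniformly in $h>0$,

$$\Big|\sum e_jg_j\Big|\le O_p(\sqrt n)\sqrt{1+h},\qquad|E(h)|\le O_p(\sqrt n)\,h^{-1/2}.\tag{4.6}$$

The sum $\sum\sqrt{(d+z_j)(h+z_j)}$ is at least $\kappa n\sqrt{1+h}$, and lies between $n(d+\bar z)$ and $n(h+\bar z)$. Hence with high probability $c(h)>0$ for all $h\geq0$, and uniformly

$$c(h)=b+O(|h-d|)+O_p(n^{-1/2}).\tag{4.7}$$

By (4.4) and (4.6), $U<0$ on $[2,\infty)$ with high probability. By (3.1), *least squares solutions then exist, and the values $h^*$ are the points of absolute maximum of $R$.*

We need two more formulas. From $z_j\ge j/n$, for all $h\ge0$,

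$$|U_1'|+|E'|\le n^{3/2}\sum{}'(|y_j|+|e_j|)j^{-3/2}=O_p(n^{3/2}).\tag{4.8}$$

Also, by (1.4),

$$bJ+2U'=2E'-e_0\bar zh^{-3/2}+b\sum\frac{w_j}{h+z_j}\Big(1-\sqrt{\frac{d+z_j}{h+z_j}}\Big).$$

The last bracket is at most $|h-d|/(h+z_j)$ in absolute value. Thus, at a zero $h\ge1/n$ of $U$, formulas (3.3) and (4.1) give

$$c(h)J\lambda=2E'+(c(h)-b)J+O\Big(\frac{n|h-d|}h+|e_0|h^{-3/2}\Big).\tag{4.9}$$

### 4.3 Lemma.

*Put $\nu=\frac12\sigma\bar z\sqrt{nL}$ and*

$$W_n(t)=\frac{E(n^{-t/2})}\nu\quad(0\le t\le2),\qquad Y_n(v)=-\frac{4v\eta\,E'(v\eta)}{\sigma\bar z\sqrt n}\quad(v>0).$$

*Then $(W_n,Y_n)$ converges in law, for uniform convergence on compact sets, to $(W,Y)$. Here $W$ is a standard Brownian motion, and $Y$ is a continuous Gaussian process, independent of $W$, with each $Y(v)$ standard normal. Moreover $\sup_{[0,2]}|E|=O_p(\nu)$.*

*Proof.* By (4.2) the covariance of $W_n(t)$ and $W_n(t')$ is $\min(t,t')+O(1/L)$. That of $Y_n(v)$ and $Y_n(v')$ is a Riemann sum, of mesh of order $1/(n\eta)\to0$, which tends to

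$$2vv'\int_0^\infty(v+s)^{-3/2}(v'+s)^{-3/2}\,ds.$$

This equals $1$ for $v=v'$. With $h=v\eta$, the mixed covariance is at most

$$\frac{Ch}{\nu\sqrt n}\sum{}'z_j^{-1/2}(h+z_j)^{-3/2}\le\frac{Ch}{\nu\sqrt n}\cdot\frac{2n}h\to0.$$

The coefficients of the $e_j$ are $O(L^{-1/2})$ in $W_n$ and $O((n\eta)^{-1/2})$ in $Y_n(v)$. So 2.1 b) gives the finite-dimensional laws.

For $h'<h$, using $(x-x')^2\le x^2-x'^2$ for $x\ge x'\ge0$,

$$\operatorname{Var}(E(h)-E(h'))\le\sigma^2\int_{h'}^h\sum{}'(s+z_j)^{-2}ds\le Cn\log\frac h{h'}.$$

By 2.1 a) the increments of $W_n$ have fourth moments at most $C|t-t'|^2$. By (4.1), $Y_n'$ has bounded variance on compact sets. Hence 2.2 applies.

The last assertion follows from this convergence on $[1/n,1]$, from (4.8) on $[0,1/n]$, and from (4.6) on $[1,2]$. ∎

From now on we realize the errors so that this convergence is almost sure, and we continue $W$ beyond $t=2$. Since $E$ does not involve $e_0$, we may take $e_0$ common to all $n$ and independent of the rest. If $\tau<\infty$, then $y_0\to e_0\ne0$ almost surely.

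### 4.4 Lemma.

*Let $\tau<\infty$ and $t(h)=2\log(1/h_+)/L$.*

*a) For fixed $K$, uniformly in $0\le h\le K\eta$,*

$$U_1(h)/\nu=X(t(h))-h/\eta+o_p(1).$$

*Here $1\le t(h)\le2$, and for $h\ge1/n$ we may write $U$ in place of $U_1$.*

*b) The lower limit of the probability that $U<0$ on $[K\eta,\infty)$ tends to $1$ as $K\to\infty$.*

*c) For fixed $0<\varepsilon<1/4$, with high probability every zero of $U$ in $I=[n^{-1+\varepsilon},n^{-1/2-\varepsilon}]$ satisfies*

$$\kappa L^{-5}\le\sqrt n\,h\,|1-\lambda|\le CL.$$

*d) Uniformly over the zeros of $U$ in $(0,1/n]$, if there are any, $nLh$ and $|1-\lambda|/\sqrt{nL}$ are bounded away from $0$ and $\infty$ in probability.*

*Proof.* a) By Lemma 4.3 and (4.8), $E(h)/\nu=W(t(h))+o_p(1)$. By (4.5), with $m=\max(h,d)$,

$$\frac{b(h-d)Q}\nu=\frac{h-d}\eta\Big(\frac{2\ell(m)}L+O(1/L)\Big).$$

If $m\ge\eta/L$ the bracket tends uniformly to $1$. Otherwise it is bounded, and $|h-d|/\eta\le1/L$. In both cases the expression is $h/\eta-\tau+o(1)$. We now apply (4.4), noting that $y_0/\sqrt h=O_p(\sqrt n)=o_p(\nu)$ for $h\ge1/n$.

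b) For $K>2\tau$ and $K\eta\le h\le2$, formula (4.5) gives, for large $n$,

$$b(h-d)Q\ge\kappa nh\ell(h)\ge\kappa nK\eta\,\ell(K\eta)\ge\kappa'K\nu,$$

with $\kappa'$ independent of $K$. The other terms of (4.4) are $O_p(\nu)$ uniformly on $[1/n,2]$. The range $h\ge2$ was treated in 4.2.

c) We use a quantitative form of the argument of BULINSKAYA (1961) against double zeros. Let $V(u)=U(h)/\sqrt n$, where $u=\log h$ and $h\in I$. In each of $V',V'',V'''$ the coefficient of $y_j$ is at most $Cn^{-1/2}h(h+z_j)^{-3/2}$ in absolute value. By (4.1) these derivatives have bounded variances. Using $\sqrt{d+z_j}\le\sqrt d+\sqrt{z_j}$, their means are at most

$$C\sqrt n\,\big(\sqrt{dh}+hL\big)=o(1)$$

in absolute value, because $d=O(\eta)$. The interval of $u$ has length at most $L$. By (2.1), with high probability $|V'|\le L^2$ and $|V''|\le L^2$ throughout it.

Take in this interval a grid of mesh at most $L^{-4}$, with $O(L^5)$ points. If somewhere $V=0$ and $|V'|\le L^{-4}$, Taylor's formula gives $|V|\le2L^{-6}$ at the nearest grid point. Now $V(u)$ has variance at least $\kappa$, by (4.2), and coefficients at most $(nh)^{-1/2}\le n^{-\varepsilon/2}$. By 2.1 c), such a grid point exists with probability at most

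$$CL^5(L^{-6}+n^{-\varepsilon/2})\to0.$$

So with high probability $L^{-4}\le h|U'|/\sqrt n\le L^2$ at all the zeros in $I$. There $J\asymp nL$ and $c(h)\to b$, and (3.3) gives the result.

d) By a), $U_1/\nu=X(2)+o_p(1)$ on $[0,1/n]$, and $X(2)\ne0$ almost surely. At a zero we have $\sqrt h=-y_0\bar z/U_1$, so that

$$nLh=\frac{4e_0^2}{\sigma^2X(2)^2}+o_p(1).$$

By (4.8), $U'=-\frac12y_0\bar zh^{-3/2}+O_p(n^{3/2})$ has the exact order $(nL)^{3/2}$. By (4.3), $J$ has the exact order $nL$. We conclude by (3.3) and (4.7). ∎

### 4.5 Proof of the theorem.

**Part A.** Put $G=nd\,\ell(d)$. Since $d/\eta\to\infty$ and $h\ell(h)$ is increasing, $G/\nu\to\infty$. Also $d^{-1/2}\le\sqrt n=o(G)$. By (4.4), (4.5) and Lemma 4.3, with high probability $U<0$ on $[2d,\infty)$ and $U_1\ge\kappa G$ on $[0,d/2]$. Integrating (3.1), we obtain for all $0\le h<d/2$

$$R(d/2)-R(h)\ge(d/2-h)\big(\kappa G-C|y_0|d^{-1/2}\big)>0.$$

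Hence $h^*$ is a zero of $U$ in $[d/2,2d]$.

On this interval the variances of $E,E',E''$ are at most $Cn\ell(d)$, $Cn/d^2$ and $Cn/d^4$. By (2.1), $E=O_p(\sqrt{n\ell(d)})$ and $E'=O_p(\sqrt n/d)$ uniformly there. The equation $U(h^*)=0$, with (4.4) and (4.5), gives $h^*-d=O_p((n\ell(d))^{-1/2})$. Then (4.3), (4.7) and (4.9) give

$$\lambda^*=O_p\Big(\frac1{\sqrt n\,d\,\ell(d)}+\frac1{\sqrt n}\Big)=O_p\Big(\frac{\sqrt n}G\Big)=o_p(1).$$

**Part B, i).** We integrate (3.1), using 4.4 a). For each $s>0$ we have $t(s\eta)\to1$. The term containing $y_0$ is negligible because $\nu\sqrt\eta\to\infty$. By bounded convergence, uniformly in $0\le v\le K$,

$$\frac{2\bar z^{3/2}}{\nu\eta}\big(R(v\eta)-R(0)\big)=X(1)v-\frac{v^2}2+o_p(1).$$

Together with 4.4 b) this shows that $v^*=h^*/\eta\to X(1)$ on $\{X(1)>0\}$.

At $h^*$ we have $c(h^*)\to b$ and $J\sim\bar znL/4$. All the terms on the right of (4.9) except $2E'$ are $O_p(n)$. Therefore

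$$\lambda^*=-\frac{Y_n(v^*)}{2v^*\sqrt L}\,(1+o_p(1))+O_p(1/L).$$

Put $Z=-Y(|X(1)|)$. Conditionally on $W$ and $e_0$ this variable is standard normal, and i) follows.

**v).** Almost surely $X(2)\neq0$. Up to a null set, $\{X(1)<0\}$ is therefore the increasing union, as $\varepsilon\downarrow0$, of the events on which $X<0$ in $[1,1+2\varepsilon]$ and $X\ne0$ in $[2-2\varepsilon,2]$. It suffices to argue on one of these.

By 4.4 a) and b), $U$ has no zero in $[n^{-1/2-\varepsilon},\infty)$ or in $[1/n,n^{-1+\varepsilon}]$. By 4.4 c) and d), all the remaining zeros have $|1-\lambda|\ge n^{\varepsilon/2}$. Lemma 3.2 applies.

**ii).** Fix rationals $1<t_1<t_2<t_3<2$ and put $h_i=n^{-t_i/2}$. Consider the event on which $X<0$ in $[1,t_1]$ and $\mu=\min_{[t_2,t_3]}X>0$. On it, 4.4 a) and b) give $U<0$ in $[h_1,\infty)$ and $U\ge\mu\nu/2$ in $[h_3,h_2]$. Thus $h^*\le h_1$, and

$$R(h_2)-R(h_3)\ge\kappa\mu\nu h_2,$$

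whereas

$$\sup_{h\le h_3}|R(h)-R(h_3)|=O_p\big(\nu h_3+\sqrt{h_3}\big)=o_p(\nu h_2).$$

So $h_3<h^*\le h_1$.

Let $\delta>0$. By 2.3, almost every outcome of $\{X(1)<0,\ \theta<2\}$ belongs to one of these countably many events with $t_3-t_1<\delta$, and on that event $t_1<\theta<t_3$. Hence $h^*=n^{-\theta/2+o_p(1)}$.

Letting $\varepsilon\downarrow0$ in 4.4 c), we obtain $|1-\lambda^*|=n^{(\theta-1)/2+o_p(1)}$. At an interior maximum of $R$ we have $U'\le0$, so that $\lambda^*\le1$. Since $\theta>1$, this proves ii).

**iii) and iv).** Here $X<0$ throughout $[1,2]$. By 4.4 a) and b), $U<0$ on $[1/n,\infty)$ and $U_1<0$ on $[0,1/n]$.

If $e_0<0$, then $U<0$ everywhere, so $h^*=0$ and there is no fixed point. If $e_0>0$, then $U\to+\infty$ as $h\to0$, so $h^*$ is a zero of $U$ in $(0,1/n)$. We apply 4.4 d), and again $\lambda^*\le1$. ∎

## 5.- Practical consequences.

**5.1 How near the vertex one may observe.** Since $P(X(1)>0)=\mathcal N(\tau)$, the least squares solution is an attracting fixed point with limiting probability $\mathcal N(\tau)$. With limiting probability $1-\mathcal N(\tau)$ the process fails from almost every initial value. Passing to subsequences, we see that *the first probability tends to $1$ if and only if $d\sqrt{n\log n}\to\infty$.* For fixed $d>0$, Part A gives the regular order $\lambda^*=O_p(n^{-1/2})$.

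**5.2 Observations which reach the vertex.** Let $d=0$, so that the true $a_2$ is $1$. Conditionally on $W(1)>0$, the quotient $Z/W(1)$ has the standard Cauchy law. By 2.3 and symmetry, the exponent $\Gamma=(\theta-1)/2$ satisfies

$$P(W(1)<0,\ \Gamma\le\gamma)=\frac1\pi\arctan\sqrt{2\gamma}.\tag{5.1}$$

The theorem gives the following table, where powers of $n$ in cases ii) and iii) are understood up to factors $n^{o_p(1)}$.

| Case | Limiting probability | Error $a_2^*-1$ | Multiplier $\lambda^*$ |
|---|---|---|---|
| i) | $1/2$ | order $(n\log n)^{-1/2}$ | Cauchy$/(2\sqrt{\log n})$ |
| ii) | $1/4$ | $n^{-1/2-\Gamma}$, $\ 0<\Gamma<1/2$ | $-n^{\Gamma}$ |
| iii) | $P(e_0>0)/4$ | $n^{-1}$ | $-n^{1/2}$ |
| iv) | $P(e_0<0)/4$ | $0$ | no fixed point |

The probabilities and the laws of the multiplier depend neither on $b$ nor on the scale of the errors. In the first three cases

$$|\lambda^*|\cdot|a_2^*-1|=n^{-1/2+o_p(1)}.$$

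Thus the process fails on just those samples in which least squares determines the semiaxis $a_2$ most precisely.

**5.3 Change of parameters and damping.** At a fixed point $D\Phi=N^{-1}\sum(y_j-f_j)D^2f_j$. Since $M^T(y-F)=0$ there, a smooth invertible change of parameters replaces this matrix by a similar one. It cannot cure cases ii) and iii).

If we apply only a fraction $\omega\in(0,1]$ of each correction, the eigenvalues become $1-\omega$ and $1-\omega(1-\lambda^*)$. For $d=0$ and any fixed $\omega$, the limiting probability that the solution is attracting is still $1/2$. For $\omega=n^{-\gamma}$, $0<\gamma<1/2$, formula (5.1) shows that it is

$$\frac12+\frac1\pi\arctan\sqrt{2\gamma}<\frac34.$$

In conclusion: for the ellipse with equally spaced abscissae, cancellation among the residuals makes the multiplier tend to zero in probability exactly when $d\sqrt{n\log n}\to\infty$. If $\tau<\infty$, no refinement of (1.2) can guarantee convergence with limiting probability above $\mathcal N(\tau)$, although the model is exact and the errors may be arbitrarily small.

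These statements concern $n\to\infty$ with a fixed law of errors. Some of the neglected terms are small only by powers of $\log n$, and we claim no accuracy for moderate $n$. There is no conflict with the experiment of ZADUNAISKY and PEREYRA, which used ten points, and whose initial value $a_2=0.8$ indicates abscissae well away from the vertex.
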